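\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\KL}{D_{\rm KL}}

\title[Piecewise linear normalization of normal extremes]{Best convergence rates of normal extremes under piecewise linear normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_{(n)}$ be the largest of $n$ independent standard normal variables. Under linear normalization its best Kolmogorov distance from the Gumbel law has order $1/\log n$. We let the scaling and centering constants take different values on $k$ intervals, without requiring the resulting map to be monotone or continuous. For large $n$ and $1\le k\le n$ we determine, up to absolute constants, the least possible Kolmogorov distance, $W_1$ distance, total variation distance and Kullback--Leibler divergence. The four answers are different. For total variation the order is
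\[
\frac1{k^2\log n}+\frac1{k(\log n)^2}.
\]
The Fisher information cannot be made arbitrarily small: its infimum over all maps with finitely many linear pieces has order $(\log n)^{-2}(\log\log n)^{-1}$. The lower bounds come from two affine invariants of a density. We also find the five best rates for nondecreasing maps in the same range of $k$.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60G70, 60F05, 41A15.

\section{Introduction}
Let $X_1,\dots,X_n$ be independent standard normal random variables and put $X_{(n)}=\max_iX_i$. It has been known since Fisher and Tippett \cite{FT} that $a_n(X_{(n)}-b_n)$ converges, for suitable constants, to the Gumbel law $\Lambda(x)=e^{-e^{-x}}$, and that the convergence is slow.

Hall \cite{Hall} showed that the best choice of $a_n,b_n$ leaves a uniform error of order $1/\log n$. Gasull, Jolis and Utzet \cite{GJU} lowered the constant. Lei, Ma and Tian \cite{LMT} computed exact rates in five distances and compared several choices of $a_n,b_n$. Their fastest rates are $1/\log n$ for the Kolmogorov, $W_1$ and total variation distances, and $(\log n)^{-2}$ for the Kullback--Leibler divergence and the Fisher information. A uniform error of order $(\log n)^{-2}$ is possible if one squares the maximum \cite{Hall80} or changes the approximating law \cite{Cohen}.

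We ask how far the five rates of \cite{LMT} can be improved by scaling and centering alone, when the constants may depend on the interval in which $X_{(n)}$ falls. Let $\mathcal T_k$ be the class of maps $T:\R\to\R$ that are affine on each member of some partition of $\R$ into at most $k$ intervals. The intervals, slopes and intercepts are arbitrary and may depend on $n$. Every ReLU network with one input and one output belongs to some $\mathcal T_k$.

The images of the pieces may overlap, so their errors may cancel. For example, by Poisson summation, a sawtooth with $k$ pieces turns a normal variable into a uniform one with total variation error $O(e^{-ck})$. We show that no such cancellation turns $X_{(n)}$ into a Gumbel variable.

Write $\lambda=\Lambda'$ and $\Delta(y)=\PP(T(X_{(n)})\le y)-\Lambda(y)$. Let $g$ be the density of the absolutely continuous part of the law of $T(X_{(n)})$. The five distances, normalized as in \cite{LMT}, are the following.
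\begin{itemize}
\item The Kolmogorov distance is $\dK(T)=\sup|\Delta|$.
\item The Wasserstein distance is $W_1(T)=\int|\Delta|$.
\item The total variation distance $\TV(T)$ is the total variation of $\Delta$. It equals $\int|g-\lambda|$ when there are no atoms.
\item The Kullback--Leibler divergence is $\KL(T)=\int g\log(g/\lambda)$.
\item The Fisher information is $I(T)=\int|(\sqrt{g/\lambda})'|^2\lambda$.
\end{itemize}
As usual, the last two are infinite if there are atoms, and $I(T)=\infty$ unless $\sqrt{g/\lambda}$ has a locally absolutely continuous version.

\begin{thm}\label{main}
For all sufficiently large $n$ and all $1\le k\le n$, with absolute implied constants,
\begin{align*}
\inf_{T\in\mathcal T_k}\dK(T)&\asymp\frac1{k^3\log n}+\frac1{k^2(\log n)^2};\\
\inf_{T\in\mathcal T_k}W_1(T)&\asymp\frac1{k^3\log n}+\frac1{k^2(\log n)^3};\\
\inf_{T\in\mathcal T_k}\TV(T)&\asymp\frac1{k^2\log n}+\frac1{k(\log n)^2};\\
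\inf_{T\in\mathcal T_k}\KL(T)&\asymp\frac1{k^4(\log n)^2}+\frac1{k^2(\log n)^3}.
\end{align*}
The four lower bounds hold for every $k\ge1$. Moreover,
\[
\inf_{k\ge1}\ \inf_{T\in\mathcal T_k}I(T)\asymp\frac1{(\log n)^2\log\log n}.
\]
\end{thm}

The case $k=1$ of the first line is Hall's theorem. The rate changes form at $k\asymp\sqrt{\log n}$ for $\KL$, at $k\asymp\log n$ for $\dK$ and $\TV$, and at $k\asymp(\log n)^2$ for $W_1$. The last line says that the best Fisher information rate of \cite{LMT} can be improved by a factor $\log\log n$ and no more, however many pieces are used. The maps giving the upper bounds are in general discontinuous and not monotone. We do not determine sharp constants.

Images of densities under piecewise linear maps were studied by Bailey and Telgarsky \cite{BT}. They give a lower bound in terms of the number of pieces for a uniform input, whose image has a piecewise constant density. From free-knot spline approximation \cite{DeVore} we borrow graded meshes, and the use of the $L^{1/2}$ quasinorm of a derivative together with inverse inequalities. Our main observation is that a variant of $\int|g'|^{1/2}$ and a variant of $\sup(-g''/g^3)$ do not increase when $T$ is applied to $X_{(n)}$. Both fall short of their Gumbel values by an amount of order $1/\log n$.

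Section 2 proves this and some auxiliary estimates. Section 3 proves Theorem \ref{main}, and Section 4 treats nondecreasing maps. We use the following notation.
\begin{itemize}
\item $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\Lambda(J)=\int_J\lambda$ for an interval $J$.
\item $c,C$ and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ do not depend on $n$, $k$ or $T$, unless $n$ is declared fixed. Throughout, $n$ is sufficiently large.
\end{itemize}

\section{Preliminaries}
Put $q(t)=-\log(-\log\Phi(t))$. The expansion of the Mills ratio, which may be differentiated termwise, gives as $t\to\infty$
\begin{equation}\label{q}
q'(t)=t+O(t^{-1}),\quad q''(t)=1+O(t^{-2}),\quad q^{(j)}(t)=O(t^{-j})\quad(j\ge3).
\end{equation}
Define
\[
b=q^{-1}(\log n),\qquad a=q'(b),\qquad \ep=a^{-2},\qquad Y=a(X_{(n)}-b),
\]
so that $a\sim b\sim\sqrt{2\log n}$ and $\ep\asymp1/\log n$. The class $\mathcal T_k$ is invariant under affine changes of variable, so from now on we apply $T$ to $Y$.

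With $S(x)=q(b+x/a)-\log n$, the variable $Z=S(Y)$ is exactly Gumbel. Thus $Y$ has density $f=\lambda(S)S'$. Let $\eta(z)$ be the value of $S''/S'^2$ at $S^{-1}(z)$. By \eqref{q}, $\eta/\ep\to1$ locally uniformly, and
\begin{equation}\label{eta}
0<\eta(z)\lesssim\ep,\qquad|\eta'(z)|\lesssim\ep^2\qquad(z\ge-\tfrac12\log n).
\end{equation}

For a positive function $h$ write $\tau_h=h'/h^2$ and $\kappa_h=h''/h^3$. With $s=e^{-z}$,
\begin{equation}\label{gum}
\tau_\lambda(z)=\frac{s-1}{\lambda(z)}=\frac{(s-1)e^s}{s},\qquad
\kappa_\lambda(z)=\frac{(s^2-3s+1)e^{2s}}{s^2}.
\end{equation}
Differentiating $f=\lambda(S)S'$ gives, at $x=S^{-1}(z)$,
\begin{equation}\label{inv}
\tau_f(x)=\tau_\lambda(z)+\frac{\eta(z)}{\lambda(z)},\qquad
\kappa_f(x)=\kappa_\lambda(z)+\frac{3\eta(z)\tau_\lambda(z)}{\lambda(z)}+O(\ep^3).
\end{equation}
The first formula holds for all $z$, the second for bounded $z$.

A piece of $T$ with slope zero produces an atom. Every other piece contributes to $g$ a \emph{branch} $|\alpha|f(\alpha y+\beta)$, restricted to the image of that piece. A branch has the same values of $|\tau|$ and $\kappa$ as $f$ at corresponding points. We call the endpoints of the images \emph{breakpoints}. There are at most $2k$ of them, they include the atoms, and $g$ is smooth between them. Derivatives of $g$ are taken away from the breakpoints.

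\begin{lem}\label{reg}
For each fixed $j\ge0$ we have $|f^{(j)}(x)|\lesssim e^{-|x|/4}$ on $\R$. Also $\kappa_f(x)\ge\tau_f(x)^2/2$ for $|x|\ge3$.
\end{lem}

\begin{proof}
Let $t=b+x/a$. If $t\ge b/2$, then $\frac13\le S'\lesssim1+|x|$ and the higher derivatives of $S$ are bounded. The first claim then follows from $|S(x)|\ge|x|/3$ and $|\lambda^{(j)}(z)|\lesssim e^{-|z|}$. If $t<b/2$, then $|f^{(j)}(x)|\lesssim n^{j+1}\Phi(t)^{n/2}$. Here $\Phi(t)^{n/4}$ is at most $e^{-\sqrt n}$, and at most $e^{-nt^2/8}$ when $t<0$. This suffices, since $|x|=a(b-t)$.

The second claim says that $-(\log f)''\le\frac12((\log f)')^2$, and we may check it in the variable $t$. With $R=(n-1)\phi/\Phi$ it reads
\[
1+R\Big(t+\frac R{n-1}\Big)\le\frac12(R-t)^2.
\]
The function $R$ decreases, and $R/b\to e^{-x}$ for fixed $x$. Hence $t\le b\le R/10$ when $x\le-3$, and $R\le b/10\le t/10$ when $x\ge3$. The inequality holds in both cases.
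\end{proof}

The first invariant measures the total amount of slope in a density. For $\gamma>0$ define the function
\[
Q(g)=(\gamma^4g^4+g'^2)^{1/4}.
\]

\begin{lem}\label{slope}
There are $\gamma,c>0$ such that, for every piecewise linear $T$, the sum $g$ of any collection of its branches satisfies
\[
\int Q(g)\le\int Q(f)\le\int Q(\lambda)-c\ep.
\]
\end{lem}

\begin{proof}
$Q(g)$ is the $\ell^4$ norm of $(\gamma g,|g'|^{1/2})$, so $Q$ is subadditive. For a branch it equals $|\alpha|\,Q(f)(\alpha y+\beta)$. The pieces of $T$ are disjoint, which gives the first inequality.

Let $\chi(\tau)=(\gamma^4+\tau^2)^{1/4}$. By \eqref{inv},
\[
\int Q(f)-\int Q(\lambda)=\int\big[\chi(\tau_\lambda+\eta/\lambda)-\chi(\tau_\lambda)\big]\lambda\,dz.
\]
The range $z<-\frac12\log n$ corresponds to $x\le-ab/4$, so it contributes $O(n^{-c})$ by Lemma \ref{reg}. On the remaining range the integrand is
\[
\eta\int_0^1\chi'\Big(\frac{e^{-z}-1+\theta\eta}{\lambda}\Big)d\theta.
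\]
For fixed $\gamma$ this is $O(\ep\sqrt\lambda)$, because $|\chi'(\tau)|\lesssim(1+|\tau|)^{-1/2}$. By dominated convergence,
\[
\ep^{-1}\Big(\int Q(f)-\int Q(\lambda)\Big)\longrightarrow\int\chi'(\tau_\lambda(z))\,dz .
\]
Now $|\chi'(\tau)|\le\frac12|\tau|^{-1/2}$, and $|\tau_\lambda|^{-1/2}$ is integrable. As $\gamma\to0$, the last integral therefore tends to
\[
\frac12\int_0^\infty\big(|\tau_\lambda(-z)|^{-1/2}-|\tau_\lambda(z)|^{-1/2}\big)dz.
\]
This is negative, since $|\tau_\lambda(-z)/\tau_\lambda(z)|=e^{2\sinh z-z}>1$ for $z>0$. Any sufficiently small $\gamma$ works.
\end{proof}

Fix this $\gamma$. Direct computation gives
\begin{equation}\label{Q0}
Q(\lambda)^2\asymp(1+e^{-y})\lambda(y),\qquad
\int_{\R\setminus[-\log L,L]}Q(\lambda)\lesssim e^{-L/2}\quad(L\ge1).
\end{equation}
For $g\ge0$ put $D(g)=(Q(\lambda)-Q(g))_+$. Since $Q(g)^2$ is the Euclidean norm of $(\gamma^2g^2,g')$,
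\begin{equation}\label{D}
D(g)^2\le D(g)Q(\lambda)\le\big(Q(\lambda)^2-Q(g)^2\big)_+\lesssim\lambda|g-\lambda|+|g'-\lambda'|.
\end{equation}

The second invariant limits how concave $g$ can be.

\begin{lem}\label{curv}
There is a fixed compact interval $J_0$ of positive length with the following property. For every $y\in J_0$ there are $\theta\in[0,1]$ and $\nu\in[0,C]$ such that, at $y$,
\[
-\lambda''+\theta\lambda\lambda'=\nu\lambda^3,\qquad
-g''+\theta gg'\le(\nu-c\ep)g^3.
\]
The inequality holds for every piecewise linear $T$ for which $y$ is not a breakpoint.
\end{lem}

\begin{proof}
By \eqref{gum},
\[
\frac{d(-\kappa_\lambda)}{ds}=\frac{(2-s)(2s^2-2s+1)e^{2s}}{s^3},\qquad
\frac{d\tau_\lambda}{ds}=\frac{(s^2-s+1)e^s}{s^2}>0.
\]
So $-\kappa_\lambda$ has a unique maximum, which is nondegenerate. It equals $e^4/4$ and is attained at $z_0=-\log2$, where $\tau_\lambda=e^2/2$. Let
\[
\nu(\theta)=\max_{|z|\le4}\big(-\kappa_\lambda+\theta|\tau_\lambda|\big),\qquad0\le\theta\le\theta_0,
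\]
with $\theta_0\le1$ small. By the implicit function theorem, the maximizer moves from $z_0$ with nonzero speed as $\theta$ increases. It sweeps out an interval $J_0$ on which the asserted equality holds.

We claim that, for all $x\in\R$ and $p\in[0,1]$,
\begin{equation}\label{p}
-p^2\kappa_f(x)+\theta p|\tau_f(x)|\le\nu(\theta)-c\ep.
\end{equation}
For $|x|\ge3$ the left side is at most $\theta^2/2$, by Lemma \ref{reg}. For $|x|<3$ and $\kappa_f>0$ it is at most $C\theta_0$. Both bounds are below $1$ when $\theta_0$ is small.

For $|x|<3$ and $\kappa_f\le0$ it is enough to take $p=1$. Let $z=S(x)$, so $|z|\le4$, and let $U$ be a fixed neighbourhood of $z_0$ on which $\tau_\lambda>1$. If $z\in U$, then by \eqref{inv} the left side is
\[
-\kappa_\lambda+\theta\tau_\lambda-\eta\,\frac{3\tau_\lambda-\theta}{\lambda}+O(\ep^3)\le\nu(\theta)-c\ep.
\]
If $z\notin U$, it is at most $e^4/4-c'+C\theta_0+C\ep$ with $c'>0$ fixed. This proves \eqref{p} for small $\theta_0$.

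Finally, let $g=\sum g_i$ be the sum of the branches present at $y$; if there are none, there is nothing to prove. With $p_i=g_i/g$,
\[
-g''+\theta gg'\le g^3\sum_ip_i\big(-p_i^2\kappa_{g_i}+\theta p_i|\tau_{g_i}|\big)\le(\nu-c\ep)g^3.\qedhere
\]
\end{proof}

For the constructions we use quantiles. Let $A(u)$ and $B(u)$ be the logarithms of $\lambda$ and $f$ at their respective $u$-quantiles. Then $A'=\tau_\lambda$ and $B'=\tau_f$ at those points. Put $w(u)=u(1-u)$.

\begin{lem}\label{match}
For $e^{-\sqrt n}\le u<1$,
\begin{gather*}
|A'|\lesssim w^{-1},\qquad-A''\asymp w^{-2},\qquad|A'''|\lesssim w^{-3},\\
0<B'-A'\lesssim\ep w^{-1},\qquad|B''-A''|\lesssim\ep w^{-2}.
\end{gather*}
On this range $B'$ decreases, and the equation $B'(m(u))=A'(u)$ defines an increasing function $m$ with
\[
0<m(u)-u\lesssim\ep w(u),\qquad m'(u)=1+O(\ep).
\]
\end{lem}

\begin{proof}
With $s=-\log u\ge1-u$ we have
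\[
A'=\frac{1-s^{-1}}u,\qquad-A''=\frac{1-s^{-1}+s^{-2}}{u^2},\qquad B'-A'=\frac{\eta(-\log s)}{us}.
\]
The five bounds follow from these formulas and \eqref{eta}. They give $-B''\asymp w^{-2}$, so $B'$ falls to the value $A'(u)$ within a distance $O(\ep w)$ to the right of $u$. Lastly, $m'(u)=A''(u)/B''(m(u))=1+O(\ep)$.
\end{proof}

The final lemma handles unbounded pieces.

\begin{lem}\label{tail}
Let $E=[y_0,\infty)$ with $y_0\ge0$, or $E=(-\infty,y_0]$ with $-\frac12\log n\le y_0\le0$. Let $T$ be the tangent line to $S$ at $S^{-1}(y_0)$. Then $\PP(T(Y)\in E)=\Lambda(E)=:\mu$, and
\begin{align*}
\sup_E|\Delta|+\int_E|\Delta|+\int_E|g-\lambda|&\lesssim\ep\sqrt\mu+n^{-10},\\
\int_E\Big(g\log\frac g\lambda-g+\lambda\Big)+\int_E\Big|\Big(\log\frac g\lambda\Big)'\Big|^2g&\lesssim\ep^2\sqrt\mu+n^{-10}.
\end{align*}
\end{lem}

\begin{proof}
Put $G=S\circ T^{-1}$ and $r=|y-y_0|$. Then $\Delta=\Lambda(G)-\Lambda$ and $g=\lambda(G)G'$, with $G(y_0)=y_0$ and $G'(y_0)=1$. On the right half-line, and for $r\le\ep^{-1/4}$ on the left one, \eqref{q} gives $0<G''\lesssim\ep$. There $0\le G-y\lesssim\ep r^2$, and hence
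\[
|\log(g/\lambda)|+|(\log(g/\lambda))'|\lesssim\ep(1+r^2)(1+e^{-y}).
\]
On the right, $g(y)$ and the values of $\lambda$ on $[y,G(y)]$ are $O(\mu(1+r)e^{-r})$. On the left they are $O(se^{-3s/4})$, where $s=e^{-y}\ge r$. We also have
\[
|g-\lambda|\le\Big|\log\frac g\lambda\Big|\max(g,\lambda),\qquad
g\log\frac g\lambda-g+\lambda\le\Big|\log\frac g\lambda\Big|^2\max(g,\lambda).
\]
Integrating gives the terms $\ep\sqrt\mu$ and $\ep^2\sqrt\mu$.

It remains to treat $r>\ep^{-1/4}$ on the left. Under both laws this set has probability at most $\exp(-\exp(\ep^{-1/4}-1))$, which is smaller than every power of $1/n$. By the formula $n\phi\Phi^{n-1}$ for the density of $X_{(n)}$, the quantities $|y|$, $|\log(g/\lambda)|$ and $|(\log(g/\lambda))'|$ at $y=T(Y)$ are at most $n^Ce^{Ca|X_{(n)}|}$. Their fourth moments are at most a fixed power of $n$, because $\E e^{\theta|X_{(n)}|}\le2ne^{\theta^2/2}$. The Cauchy--Schwarz inequality finishes the proof.
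\end{proof}

\section{Proof of Theorem \ref{main}}
For a bounded open interval $J$ set
\[
\omega_J=\min_{\beta\in\R}\frac1{|J|}\int_J|\Delta-\beta|.
\]
This is at most the variation of $\Delta$ on $J$. For any family of disjoint intervals,
\begin{equation}\label{om}
\dK\ge\max_J\omega_J,\qquad W_1\ge\sum_J|J|\omega_J,\qquad\TV\ge\sum_J\omega_J.
\end{equation}

\subsection{Lower bounds: the first terms}
Let $T\in\mathcal T_k$. The density $f$ is log-concave. After adding its mode to the partition, we may therefore assume that every branch is monotone. Cut $J_0$ into $O(k)$ intervals $J$ without interior breakpoints, each shorter than a small constant $\ell_0$. We claim that
\begin{equation}\label{local}
\omega_J\ge c_0\ep|J|^3
\end{equation}
for a small constant $c_0>0$.

Suppose not, and write $\ell=|J|$ and $\zeta=g-\lambda=\Delta'$. Divide $J$ into $15$ equal parts. In the odd-numbered parts choose points $r_0<\dots<r_7$ with $|\Delta(r_i)-\beta|\le15c_0\ep\ell^3$, where $\beta$ attains the minimum in $\omega_J$. The mean value theorem gives $y_1\in(r_1,r_2)$, $y_2\in(r_3,r_4)$ and $y_3\in(r_5,r_6)$ with
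\[
|\zeta(y_i)|\le\delta:=450c_0\ep\ell^2.
\]
Also $\int_{r_0}^{r_7}g\le2\ell$. On $[r_1,r_6]$ a monotone branch is at most $15/\ell$ times its integral over $[r_0,r_7]$, so $g\le30$ there.

Subtracting the two relations of Lemma \ref{curv} gives, on $[y_1,y_3]$,
\[
\mathcal L\zeta:=\zeta''-\theta g\zeta'+\big[(\nu-c\ep)(g^2+g\lambda+\lambda^2)-\theta\lambda'\big]\zeta\ge c_1\ep.
\]
Regard $\mathcal L$ as a linear operator with bounded coefficients. Put
\[
\chi_1=\zeta-\delta+\tfrac14c_1\ep(y-y_1)(y_3-y),\qquad\chi_2=\cos\frac{y-y_2}\ell\ge\cos1.
\]
For small $\ell_0$ we have $\mathcal L\chi_1>0>\mathcal L\chi_2$. Moreover $\chi_1\le0$ at $y_1$ and $y_3$, while $\chi_1(y_2)>0$ if $c_0$ is small. So $\chi_1/\chi_2$ attains a maximum $\rho>0$ at an interior point. There $\chi_1-\rho\chi_2$ has a local maximum equal to zero, which forces $\mathcal L(\chi_1-\rho\chi_2)\le0$. This contradiction proves \eqref{local}.

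From \eqref{om}, \eqref{local} and the inequalities of H\"older and Pinsker,
\[
\dK\gtrsim\ep k^{-3},\qquad W_1\gtrsim\ep k^{-3},\qquad\TV\gtrsim\ep k^{-2},\qquad\KL\gtrsim\ep^2k^{-4}.
\]

\subsection{Lower bounds: the second terms}
We may assume $k\ge\ep^{-1/2}$, since otherwise the first terms dominate. Refine the partition so that $[-\sqrt k,\sqrt k]$ is a union of $O(k)$ pieces of length at most $k^{-1/2}$. Let $g_0$ be the sum of their branches, and put $\zeta=g_0-\lambda$. Cut $[-\frac12\log k,\sqrt k]$ into $O(k)$ intervals $J$ of length at most $k^{-1/2}$ without interior breakpoints. With $\delta_J=\int_JD(g_0)$, Lemma \ref{slope} and \eqref{Q0} give
\begin{equation}\label{deficit}
\sum_J\delta_J\ge c\ep-Ce^{-\sqrt k/2}\gtrsim\ep.
\end{equation}

Each branch of $g_0$ on $J$ has $|\alpha||J|\le k^{-1/2}$. By Lemma \ref{reg},
\[
|J|^{42}\sup_J|\zeta^{(41)}|\lesssim k\cdot k^{-21}=k^{-20}.
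\]
On $J$ the function $\Delta$ differs from a primitive of $\zeta$ by at most $\PP(|Y|>\sqrt k)\lesssim k^{-20}$. Apply Taylor's formula to this primitive, and use the equivalence of norms on polynomials of degree at most $41$. The result is
\[
\sup_J(|\zeta|+|\zeta'|)\lesssim|J|^{-2}(\omega_J+k^{-20}).
\]
By \eqref{D}, $\delta_J^2\lesssim\omega_J+k^{-20}$. The intervals with $\omega_J<k^{-20}$ thus contribute $O(k^{-9})=o(\ep)$ to \eqref{deficit}, and we discard them. On each remaining $J$, the density $\lambda$ varies by a bounded factor, since $|\lambda'/\lambda|\le\sqrt k$. So \eqref{Q0} and \eqref{D} yield
\begin{equation}\label{three}
\delta_J\lesssim\min\Big\{\sqrt{\omega_J},\ |J|,\ \frac{\omega_J}{\sqrt{|J|\Lambda(J)}}\Big\}.
\end{equation}
In particular $\delta_J^2\lesssim\omega_J$ and $\delta_J^3\lesssim|J|\omega_J$. By \eqref{om}, \eqref{deficit} and H\"older's inequality,
\[
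\dK\gtrsim\ep^2k^{-2},\qquad W_1\gtrsim\ep^3k^{-2},\qquad\TV\gtrsim\ep^2k^{-1}.
\]

For the divergence, let $H_J=\int_J(\sqrt g-\sqrt\lambda)^2$. Then $\sum H_J\le\KL$ and
\[
\omega_J\le\int_J|g-\lambda|\le2\sqrt{\Lambda(J)H_J}+H_J.
\]
If $H_J\le\Lambda(J)$, the last two bounds in \eqref{three} give $\delta_J^3\lesssim H_J$. Otherwise
\[
\delta_J^3\le|J|^2\int_JQ(\lambda)^3\lesssim\Lambda(J)<H_J.
\]
Hence $\KL\gtrsim\sum\delta_J^3\gtrsim\ep^3k^{-2}$.

\subsection{Upper bounds for the first four distances}\label{upper}
For $k<8$ take $T(x)=x$ and apply Lemma \ref{tail} with $y_0=0$. For $8\le k\le n$ let $N=\lfloor k/4\rfloor$. We shall move each piece of $f$ to a place where $\lambda$ has the same value of $\tau$, and fill the gaps with what is left over.

Divide the quantile interval $(0,1)$ into $2N$ \emph{target cells} by the points $\frac12(j/N)^8$ and $1-\frac12(j/N)^8$, $1\le j\le N$. The images of these points under $m$ divide $(0,1)$ into $2N$ \emph{source cells}. A cell has \emph{level} $j$ if it is the $j$th from the nearer end of its list. Its length is then $O(j^7N^{-8})$, and $w\asymp(j/N)^8$ on it when $j\ge2$.

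By Lemma \ref{match}, corresponding cells have lengths in ratio $1+O(\ep)$. Trim the longer of each pair to equalize them. Trim at the right end if $j\ge2$, and at the inner end if $j=1$. A trimmed scrap of level $j$ has length $O(\ep j^7N^{-8})$, and $w\asymp(j/N)^8$ on it. The source scraps and the target scraps have the same total length. Lining up both lists and cutting at all endpoints splits them into at most $2N$ pairs of fragments of equal length.

Read source intervals as quantiles of $f$, and target intervals as quantiles of $\lambda$. We now have two partitions of $\R$, matched in at most $4N$ pairs $(I,J)$ of equal mass. On the two unbounded pairs define $T$ as in Lemma \ref{tail}. On every other pair let $T$ be the increasing affine bijection from $I$ to $J$. Then $T\in\mathcal T_k$, and $\Delta$ vanishes at the endpoints of every $J$. The unbounded pairs contribute $O(\ep N^{-4})$ to the first three distances and $O(\ep^2N^{-4})$ to $\KL$.

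Consider a bounded pair of mass $\mu$ whose quantile intervals differ by a shift $\beta$. The increasing mass-preserving map $\Theta:J\to I$ satisfies
\[
\lambda=f(\Theta)\Theta',\qquad\log\Theta'(y)=A(u)-B(u+\beta),\quad u=\Lambda(y).
\]
Let $d$ be the oscillation of $\log\Theta'$; we shall see that $d\lesssim\ep$. Since $T^{-1}$ is the secant of $\Theta$, we have $|\log\Theta'-\log(T^{-1})'|\le d$ and $|\Theta-T^{-1}|\lesssim d|I|$. The bounds $|B'|\lesssim1/w$ and $\mu\lesssim w$ show that $f$ varies by a bounded factor on $I$, and then that $|I|\sup_I|f'/f|\lesssim1$. Therefore $|\log(g/\lambda)|\lesssim d$ on $J$. As $g$ and $\lambda$ have equal mass on $J$,
\begin{equation}\label{pair}
\sup_J|\Delta|\le\int_J|g-\lambda|\lesssim\mu d,\quad
\int_J|\Delta|\lesssim\mu d|J|,\quad
\int_Jg\log\frac g\lambda\lesssim\mu d^2.
\end{equation}
Also $|J|\lesssim\mu/w$, because $\lambda\ge w(\Lambda)$.

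For a pair of trimmed cells of level $j\ge2$, the derivative of $A(u)-B(u+\beta)$ vanishes at the left endpoint, by the definition of $m$. The second derivative is $O(\ep w^{-2})$, by Lemma \ref{match}. Thus
\[
\mu\lesssim j^7N^{-8},\qquad d\lesssim\ep j^{-2},\qquad|J|\lesssim j^{-1}.
\]
By \eqref{pair}, these pairs contribute
\[
O(\ep N^{-3}),\qquad O(\ep N^{-3}),\qquad O(\ep N^{-2}),\qquad O(\ep^2N^{-4})
\]
to $\dK$, $W_1$, $\TV$ and $\KL$ respectively.

For a pair of fragments from scraps of levels $i$ and $j$, the bound $|A'|+|B'|\lesssim1/w$ gives $d+|J|\lesssim\ep/\min(i,j)$. The pairs with $\min(i,j)=l$ have total mass $O(\ep l^7N^{-8})$. So the fragments contribute
\[
O(\ep^2N^{-2}),\qquad O(\ep^3N^{-2}),\qquad O(\ep^2N^{-1}),\qquad O(\ep^3N^{-2})
\]
respectively. This proves the first four assertions.

\subsection{Fisher information: lower bound}
Put $L=\log(1/\ep)\sim\log\log n$. Suppose $I(T)<\infty$, and let $\psi=\sqrt{g/\lambda}$. Being log-concave, $\lambda$ satisfies a Poincar\'e inequality ${\rm Var}_\lambda(\psi)\le C\int\psi'^2\lambda$ \cite{Bobkov}. Since $\psi\ge0$ and $\int\psi^2\lambda=1$,
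\begin{equation}\label{poin}
\tfrac14\TV^2\le\int(\psi-1)^2\lambda\le2\,{\rm Var}_\lambda(\psi)\lesssim I(T).
\end{equation}
Where $|\psi-1|>\frac12$ we have $D(g)\le2Q(\lambda)|\psi-1|$. Elsewhere we insert $g'=\lambda'\psi^2+2\lambda\psi\psi'$ in \eqref{D}. In both cases \eqref{Q0} gives
\[
D(g)\lesssim(1+e^{-y})^{1/2}\sqrt\lambda\,\big(|\psi-1|+|\psi'|\big).
\]
The integral of $1+e^{-y}$ over $[-\log(4L),4L]$ is $O(L)$, and $Q(\lambda)$ has integral $O(\ep^2)$ outside this interval. Lemma \ref{slope}, \eqref{poin} and the Cauchy--Schwarz inequality give
\[
c\ep\le\int D(g)\lesssim\sqrt{L\,I(T)}+\ep^2.
\]
Hence $I(T)\gtrsim\ep^2/L$.

\subsection{Fisher information: upper bound}
We alter $\lambda$ in its right tail so that it needs less slope than $f$ provides, and then build the altered density from branches.

\smallskip\noindent{\it Step 1: the altered density.}
For a large constant $C_0$ put
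\[
\xi(z)=\begin{cases}0,&-L\le z\le L/2,\\ C_0\ep L^{-1}e^{z/2},&L/2<z\le L,\\ \eta(z),&|z|>L.\end{cases}
\]
Let $H$ be the $C^1$ function with $H(0)=0$, $H'(0)=1$ and $H''/H'=-\xi$. The function $S^{-1}$ satisfies the same differential equation with $\eta$ in place of $\xi$. So $H(Z)$ is an affine function of $Y$ on each of the events $Z<-L$ and $Z>L$. The density $h$ of $H(Z)$ is positive, continuous and piecewise smooth. At $H(z)$,
\[
\tau_h=\frac{e^{-z}-1+\xi(z)}{\lambda(z)},\qquad
\Big(\log\frac h\lambda\Big)'=\frac{e^{-z}-1+\xi(z)}{H'(z)}-e^{-H(z)}+1=:\rho(z).
\]

The Fisher information of $h$ relative to $\lambda$ is $\frac14\E\rho(Z)^2$. The range $z<-L$ contributes $o(\ep^2/L)$ by Lemma \ref{tail}, and $\rho=0$ on $[-L,L/2]$. For $z>L/2$,
\[
|\rho|\le(1/H'-1)+\xi/H'+(z-H),\qquad1/H'=\exp\int_{L/2}^z\xi.
\]
On $(L/2,L]$ this gives $|\rho|\lesssim\xi$, and the contribution is $O(\int_{L/2}^L\xi^2e^{-z})=O(\ep^2/L)$. For $z=L+r$ with $r>0$ it gives $|\rho|\lesssim\sqrt\ep\,L^{-1}(1+r^2)e^{C\ep r}$, and the contribution is $O(\ep^2/L^2)$. Thus $h$ has Fisher information $O(\ep^2/L)$, with a constant depending on $C_0$.

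\smallskip\noindent{\it Step 2: assigning slopes.}
Regard $\sigma_f=|\tau_f|^{1/2}$, and likewise $\sigma_\lambda$ and $\sigma_h$, as functions of the quantile $u$ of the respective density. Put
\[
u_-=\Lambda(-L),\qquad u_0=\Lambda(0),\qquad u_1=\Lambda(L/2),\qquad u_+=\Lambda(L).
\]
On $[u_-,u_0)$ let $v(u)=u$. There $\tau_f>\tau_h\ge0$, because $\eta>0$. On $[u_0,u_+]$ define $v(u)$ by
\[
\int_{v(u)}^{u_+}\sigma_f=\int_u^{u_+}\sigma_h.
\]
We check that $v(u)$ exists, that $v(u)>m(u_0)$, and that $\sigma_f(v(u))>\sigma_h(u)$. Note that $\tau_f<0$ and $\sigma_f$ increases to the right of $m(u_0)$.

For $u>u_1$ we have $\eta<\xi<1-e^{-z}$, so $\sigma_h<\sigma_f$. Hence $v(u)\ge u$, and the claims follow. For $u_0\le u\le u_1$,
\[
\int_u^{u_+}(\sigma_\lambda-\sigma_h)=\int_{L/2}^L\sqrt\lambda\,\Big(\sqrt{1-e^{-z}}-\sqrt{1-e^{-z}-\xi}\Big)dz\ge\frac{C_0\ep}8.
\]
On the other hand $\sigma_f\circ m=\sigma_\lambda\lesssim w^{-1/2}$, so Lemma \ref{match} gives
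\[
\int_{m(u)}^{u_+}\sigma_f=\int_u^{u_+}\sigma_\lambda m'-\int_{u_+}^{m(u_+)}\sigma_f\ge\int_u^{u_+}\sigma_\lambda-C\ep,
\]
with $C$ independent of $C_0$. Fix $C_0>8C$. Then $v(u)>m(u)$, and so $\sigma_f(v(u))>\sigma_\lambda(u)=\sigma_h(u)$.

The function $p(u)=\sigma_h(u)/\sigma_f(v(u))$ extends continuously to each of $[u_-,u_0]$, $[u_0,u_1]$ and $[u_1,u_+]$. The strict inequalities above persist at the endpoints, so $\sup p<1$. Moreover $v$ is increasing, $v'\ge p$, and $p(u)^2\tau_f(v(u))=\tau_h(u)$.

\smallskip\noindent{\it Step 3: the map.}
From now on $n$ is fixed. Cut $[-L,H(L)]$ into short intervals $J_j$, with $0$ and $L/2$ among the cut points. If $J_j$ has $h$-quantiles $[u',u'']$, take the interval with $f$-quantiles
\[
\Big[v(u'),\ v(u')+\int_{u'}^{u''}p\Big]
\]
and map it onto $J_j$ by an increasing affine map. These source intervals do not overlap. As the mesh tends to zero, the resulting branch equals $ph+o(1)$ and its derivative equals $\tau_f(v)p^2h^2+o(1)=h'+o(1)$, uniformly.

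There are unique constants $c_j$ whose addition on the $J_j$ makes this function continuous on $[-L,H(L)]$ with integral $u_+-u_-$. The corrected function tends uniformly to $h$, since its derivative tends uniformly to $h'$ and the integrals agree. Thus $c_j=(1-p)h+o(1)>0$. Fix a fine mesh.

The unused part of the source between the quantiles $u_-$ and $u_+$ is a finite union of intervals, of total mass $\sum c_j|J_j|$. Given positive numbers $\mu_j$ with this sum, cut it from left to right into parts of masses $\mu_j$. Cut it further along a fixed grid of spacing $\delta$. Map every fragment of the $j$th part onto all of $J_j$ by an increasing affine map. Together these fragments add on $J_j$ the density $\mu_j/|J_j|+O(\delta)$, with derivative $O(\delta)$. Their total values at the ends of $J_j$ depend continuously on $(\mu_j)$.

Consider the vector of jumps of the total density at the interior cut points, as a function of $(\mu_j)$ on the hyperplane of fixed sum. It is an invertible affine function vanishing at $(c_j|J_j|)$, plus a continuous term of size $O(\delta)$. For small $\delta$, Brouwer's fixed point theorem gives $\mu_j=c_j|J_j|+O(\delta)$ for which all these jumps vanish.

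Finally, map the two unbounded source intervals affinely onto $(-\infty,-L]$ and $[H(L),\infty)$. Choose the two slopes so that the density is continuous at $-L$ and $H(L)$. We obtain a map $T$ with finitely many pieces whose density $g$ is positive, continuous and piecewise smooth.

Let $\delta$, and then the mesh, tend to zero. On $[-L,H(L)]$ we have $g\to h$ and $g'\to h'$ uniformly. The two outer affine maps tend to those of Step 1. On the outer pieces $|(\log(g/\lambda))'(T(Y))|\le Ce^{C|Y|}$, with $C$ depending on $n$, so dominated convergence applies. Hence $I(T)$ tends to the Fisher information of $h$, which is $O(\ep^2/L)$. This completes the proof of Theorem \ref{main}.\qed

\section{Monotonicity influences convergence rates}
A normalization that preserves quantiles must be monotone. Let $\mathcal T_k^\uparrow$ consist of the nondecreasing maps in $\mathcal T_k$. For this class the first four rates are those suggested by spline approximation of $S$, and the factor $\log\log n$ in the Fisher information is lost.

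\begin{thm}\label{mono}
For all sufficiently large $n$ and $1\le k\le n$, with infima over $\mathcal T_k^\uparrow$,
\begin{gather*}
\inf\dK\asymp\inf W_1\asymp\frac1{k^2\log n},\qquad\inf\TV\asymp\frac1{k\log n},\\
\inf\KL\asymp\frac1{k^2(\log n)^2},\qquad\inf I\asymp\frac1{(\log n)^2}.
\end{gather*}
\end{thm}

\begin{proof}
For the upper bounds, repeat Section \ref{upper} with the source cells equal to the target cells. There are no scraps and $T$ is increasing. Since $|B'-A'|\lesssim\ep/w$, a cell of level $j\ge2$ has $d\lesssim\ep/j$, and \eqref{pair} gives the first four bounds. Lemma \ref{tail} with $y_0=0$ gives $I\lesssim\ep^2$ for $T(x)=x$.

For the lower bounds, let $\ell_1,\ell_2,\dots$ be the lengths of the pieces of $T$ inside $[0,1]$. On this interval $f\asymp1$ and $S''\sim\ep$. As $T$ and $S$ are both nondecreasing,
\[
W_1=\E|T(Y)-S(Y)|\gtrsim\ep\sum\ell_i^3\ge\ep k^{-2}.
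\]
Put $\Gamma=\Lambda(T)-\Lambda(S)$. By monotonicity $|\Gamma|\le\dK$, and the oscillations of $\Gamma$ on the pieces sum to at most $\TV$. We may assume $\dK\le c_0\ep$ with $c_0$ small, since otherwise the bounds for $\dK$ and $\TV$ are immediate. For $|\beta|\le c_0\ep$, the function $\Lambda^{-1}(\Lambda(S)+\beta)$ has second derivative at least $\ep/2$ on $[0,1]$. But $T=\Lambda^{-1}(\Lambda(S)+\Gamma)$ has vanishing second differences on each piece. So $\Gamma$ oscillates by at least $c\ep\ell_i^2$ on the $i$th piece. This gives $\dK\gtrsim\ep k^{-2}$ and $\TV\gtrsim\ep k^{-1}$, and Pinsker's inequality gives the bound for $\KL$.

If $I(T)<\infty$, there are no atoms and $g$ is continuous. For nondecreasing $T$ this excludes flat pieces, jumps and changes of slope, so $T$ is affine. Then \eqref{poin} and the case $k=1$ give $I\gtrsim\TV^2\gtrsim\ep^2$.
\end{proof}

\begin{thebibliography}{9}
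\bibitem{BT} B. Bailey and M. Telgarsky, Size-noise tradeoffs in generative networks, \emph{Advances in Neural Information Processing Systems} 31 (2018).
\bibitem{Bobkov} S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, \emph{Ann. Probab.} 27 (1999), 1903--1921.
\bibitem{Cohen} J. P. Cohen, The penultimate form of approximation to normal extremes, \emph{Adv. Appl. Probab.} 14 (1982), 324--339.
\bibitem{DeVore} R. A. DeVore, Nonlinear approximation, \emph{Acta Numerica} 7 (1998), 51--150.
\bibitem{FT} R. A. Fisher and L. H. C. Tippett, Limiting forms of the frequency distribution of the largest or smallest member of a sample, \emph{Proc. Cambridge Philos. Soc.} 24 (1928), 180--190.
\bibitem{GJU} A. Gasull, M. Jolis and F. Utzet, On the norming constants for normal maxima, \emph{J. Math. Anal. Appl.} 422 (2015), 376--396.
\bibitem{Hall} P. Hall, On the rate of convergence of normal extremes, \emph{J. Appl. Probab.} 16 (1979), 433--439.
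\bibitem{Hall80} P. Hall, Estimating probabilities for normal extremes, \emph{Adv. Appl. Probab.} 12 (1980), 491--500.
\bibitem{LMT} L. Lei, Y. Ma and B. Tian, Revisit on the convergence rate of normal extremes, arXiv:2507.09496 (2025).
\end{thebibliography}

\end{document}
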